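# Which Linear Contrasts Need a Selective Correction? Rigid Motions in Latent Group Panel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which linear contrasts of group-specific coefficients can be analyzed with conventional standard errors when the groups are estimated from the same panel and need not be separated. They are the infinitesimal rigid motions of the estimated group centers. With $K$ regressors and $G\le K+1$ groups, they fill all but $G(G-1)/2$ of the $GK$ dimensions. Under Gaussian errors and unrestricted unit-level coefficients, normalized rigid contrasts have zero selection bias, at most the conventional variance, and a Gaussian exponential bound in every finite sample. Every other continuous rule for choosing a contrast has a divergent $t$-statistic in some designs. As an application, we deflate the naive Wald statistic to obtain a finite-sample test that a subset of coefficients is homogeneous. With two groups, it detects root-$N$ alternatives even when a fixed fraction of units is misclassified. The guarantees are averages over the estimated partition, and require no truncation, sample splitting or added noise.

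## 1. Introduction

Grouped panel models describe slope heterogeneity by a small number of coefficient vectors and an unknown assignment of units to them (Lin and Ng, 2012; Bonhomme and Manresa, 2015). When the groups overlap, the assignment partly fits noise and conventional inference can fail badly. Akgün and Okui (2025) show that the failure reaches beyond homogeneity tests to simple significance tests. They propose a truncated $\chi^2$ correction for an arbitrary linear hypothesis, for both the panel clusterwise regression (PCR) and the two-step KMeans (TSK) estimators.

Once all linear hypotheses are allowed, one can ask which of them need a correction at all. The overall mean plainly does not. We show that a much larger space of contrasts is also safe.

The reason is geometric. Misclassification between two groups pushes their centers apart along the line joining them, with equal and opposite forces. Such forces can stretch the configuration of centers, but they exert no net force and no net torque. Contrasts that measure translation or rotation are therefore free of selection bias.

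We prove four results.

1. For the least squares partition, this statement is exact in finite samples and comes with a Gaussian exponential bound (Theorems 1 and 2). With unequal designs, the estimators must be paired crosswise: PCR groups with mean-group estimates, and TSK groups with pooled estimates.
2. A deflated Wald statistic gives finite-sample valid tests of coefficient-specific homogeneity, with an explicit power guarantee (Theorem 3).
3. Rigid contrasts keep root-$N$ accuracy at all local optima of the algorithms. If the centers converge, ordinary $\chi^2$ critical values are asymptotically valid with $T$ fixed, and exact for two groups (Theorem 4).
4. No other continuous rule for choosing a contrast is safe (Theorem 5).

With two groups and a common design, the message is simple. PCR exaggerates the length of the gap between the groups, but its error in the other $K-1$ directions has classical size.

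### Relation to the literature

**Latent group structure.** Conventional inference is usually justified by making misclassification negligible (Bonhomme and Manresa, 2015; Dzemski and Okui, 2021). We leave misclassification unrestricted and restrict the contrast. Pollard (1982) allows overlap, but his target is the population KMeans solution, which contains the selection bias. Our targets are the pseudo-true parameters of Akgün and Okui.

**Selective inference.** Conditional tests after clustering were developed by Gao, Bien and Witten (2024) and Chen and Witten (2023), and for a single feature by Chen and Gao (2025). Wan, Sun and Xu (2025) reduce the conditioning in panels, and Chen and Gao (2026) allow an unknown covariance. Neufeld, Perry and Witten (2026) review the area. These methods use truncated distributions, which can produce intervals of infinite expected length (Kivaranovic and Leeb, 2021). We know of no root-$N$ power guarantee for them when the groups overlap.

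Splitting and fission (Patton and Weller, 2023; Leiner et al., 2025) change the partition being analyzed. Simultaneous inference over all partitions, in the manner of Berk et al. (2013), keeps the partition and has the same unconditional guarantee as ours. However, it needs a margin of order $\sqrt N$ standard errors. For rigid contrasts we reduce that margin to a constant.

**Gaussian identities.** Tibshirani (2015) and Hofmeyr (2020) extend Stein's formula to discontinuous fits, the latter to KMeans. They study the trace of the covariance between fit and noise, which selection inflates. We study the antisymmetric part of the same cross-product. Our variance bound is related to the second-order Stein formula of Bellec and Zhang (2021). The proofs use the Gaussian change of variables (Ramer, 1974), the method of mixtures (de la Peña, Klass and Lai, 2004), and elementary rigidity theory. To our knowledge, the antisymmetric inequality and its consequences for clustering are new.

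Section 2 gives the setting and Section 3 the estimators. Sections 4 and 5 develop tests and confidence sets. Section 6 gives extensions and Section 7 concludes. Proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $x_+=\max(x,0)$. The letter $\Omega$ always denotes an antisymmetric $K\times K$ matrix, and $\eta$ a standard normal variable.

## 2. Settings

### 2.1. Model and pseudo-true parameters

Let $Y_{it}=X_{it}'B_i+\varepsilon_{it}$ for $i\le N$ and $t\le T$, with $B_i\in\mathbb R^K$ and $K\ge2$. Write $\Sigma_i=\sum_tX_{it}X_{it}'$, and let $\hat B_i$ be the unit-level OLS estimator. The following assumption is maintained throughout.

**Assumption 1.** The $\Sigma_i$ are nonrandom and nonsingular. The $\hat B_i\sim N(B_i,\sigma^2\Sigma_i^{-1})$ are independent, and $\sigma$ is known.

The $B_i$ are unrestricted and need not form groups. We say that the design is *common* if $\Sigma_i=\Sigma$ for all $i$, as in Theorems 1 and 2 of Akgün and Okui.

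Let $\gamma=(g_1,\dots,g_N)$ be a partition into $G\ge2$ nonempty groups of sizes $n_g$. The pooled and mean-group estimators are
$$\hat\theta_g=\Big(\sum_{i:g_i=g}\Sigma_i\Big)^{-1}\sum_{i:g_i=g}\Sigma_i\hat B_i,\qquad \tilde\theta_g=\frac1{n_g}\sum_{i:g_i=g}\hat B_i .$$
Replacing $\hat B_i$ by $B_i$ gives the pseudo-true parameters $\theta_{{\rm PCR},g}$ and $\theta_{{\rm TSK},g}$, respectively. Under a common design they coincide, and we write $\theta_g$.

### 2.2. Rigid contrasts

A *configuration* is a list $c=(c_1,\dots,c_G)$ of distinct points of $\mathbb R^K$. It is *nondegenerate* if its affine hull has dimension $r=\min(G-1,K)$. A *contrast* is a list $v=(v_1,\dots,v_G)$ of vectors in $\mathbb R^K$.

**Definition 1.** The contrast $v$ is *rigid at $c$* if $v_g=a+\Omega c_g$ for all $g$, for some $a\in\mathbb R^K$ and some antisymmetric $\Omega$. The space of such contrasts is $\mathcal R(c)$.

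A rigid contrast satisfies
$$(v_g-v_h)'(c_g-c_h)=0\quad\text{for all }g,h.\tag{1}$$
At a nondegenerate $c$, the kernel of $(a,\Omega)\mapsto v$ has dimension $\binom{K-r}2$. Hence
$$\dim\mathcal R(c)=K+d,\qquad d=rK-r(r+1)/2 .$$
Since this rank is constant, $\mathcal R(c)$ varies continuously over nondegenerate configurations. If $G\le K+1$, the dimension equals $GK-G(G-1)/2$.

### 2.3. Examples

**Example 1: Two groups.** Here rigidity is the single condition (1). For PCR with a common design, the rigid contrasts cover the overall mean and every combination $\ell'(\theta_1-\theta_2)$ with $\ell'(\hat\theta_1-\hat\theta_2)=0$.

**Example 2: Four groups and six coefficients.** These are the dimensions of the growth application of Akgün and Okui. Of the 24 directions in the parameter space, 18 are rigid.

## 3. Estimators

Both procedures minimize
$$\sum_i(\hat B_i-c_{g_i})'\Phi_i(\hat B_i-c_{g_i})\tag{2}$$
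over partitions and centers. We attach to each procedure a unit-level error $e_i\sim N(0,\Psi_i)$, as follows.

| Grouping | $\Phi_i$ | $\sigma e_i$ | $\Psi_i$ | $\sigma\sum_{i:g_i=g}e_i$ |
|---|---|---|---|---|
| PCR | $\Sigma_i$ | $\hat B_i-B_i$ | $\Sigma_i^{-1}$ | $n_g(\tilde\theta_g-\theta_{{\rm TSK},g})$ |
| TSK | $I_K$ | $\Sigma_i(\hat B_i-B_i)$ | $\Sigma_i$ | $(\sum_{i:g_i=g}\Sigma_i)(\hat\theta_g-\theta_{{\rm PCR},g})$ |

The last column shows the crosswise pairing. Under a common design the pairing is immaterial, because $\hat\theta_g=\tilde\theta_g$.

For a contrast $v$, define
$$\mathcal E(v)=\sum_iv_{g_i}'e_i,\qquad \mathcal V(v)=\sum_iv_{g_i}'\Psi_iv_{g_i},\qquad t(v)=\mathcal E(v)/\sqrt{\mathcal V(v)} .$$
Thus $t(v)$ is the naive $t$-statistic of a linear combination of the group estimates, centered at its pseudo-true value. Every linear combination arises in this way.

Let $g_i(c)$ be the center nearest to $\hat B_i$ in the metric $\Phi_i$, with ties going to the smallest label. The following calculation motivates Definition 1.

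**Proposition 1.** For a nonrandom configuration $c$, there are numbers $w_{i,gh}=w_{i,hg}\ge0$ such that
$$\mathrm E\big[e_i\mathbf 1\{g_i(c)=g\}\big]=\sum_{h\ne g}w_{i,gh}(c_g-c_h).$$
Hence $\mathrm E[v_{g_i(c)}'e_i]=\sum_{g<h}w_{i,gh}(v_g-v_h)'(c_g-c_h)$, which is zero for $v\in\mathcal R(c)$.

The crosswise pairing makes the direction $c_g-c_h$ the same for all units. With PCR groups and pooled estimates, it would be $\Sigma_i(c_g-c_h)$.

## 4. Test Statistics

All probabilities below average over the estimated partition. This is weaker than the selective error criterion of Akgün and Okui, which conditions on the partition. For a hypothesis that holds under every partition, such as one coefficient being common to all units, it is the ordinary notion of size.

### 4.1. A finite-sample bound for both estimators

Let $(\gamma,c)$ be a global minimizer of (2), and put
$$c_0=\Big(\sum_i\Phi_i\Big)^{-1}\sum_i\Phi_i\hat B_i,\qquad \Delta=\sum_i(c_{g_i}-c_0)'\Phi_i(c_{g_i}-c_0).$$
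The centers now depend on all the data, and a small perturbation can reassign many units at once. The cancellation in Proposition 1 nevertheless remains exact.

**Theorem 1.** Fix $a$ and $\Omega$, and let $v_g=a+\Omega(c_g-c_0)/\sqrt\Delta$. For PCR and for TSK, for every $N$ and all $B_1,\dots,B_N$,
$$\mathrm E\exp\{\mathcal E(v)-\tfrac12\mathcal V(v)\}\le1,\qquad \mathrm E\,\mathcal E(v)=0,\qquad \mathrm E\,\mathcal E(v)^2\le \mathrm E\,\mathcal V(v).$$

For a predetermined partition and contrast, all three relations are equalities. Estimating the groups can therefore only move them in the conservative direction.

The proof rests on two facts. The normalized fitted centers are the gradient of a convex function of the data. Shifting each data set by an antisymmetric matrix times such a gradient is an injective map that does not shrink volume.

### 4.2. Tests based on the PCR estimator

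In this subsection the design is common and $\gamma$ is the global PCR minimizer. Let $\hat\theta_0$ and $\theta_0$ be the averages of all $\hat B_i$ and all $B_i$. Define $G\times K$ matrices $Z$ and $Z^\circ$ whose rows are the transposes of
$$Z_g=\sqrt{n_g}\,\Sigma^{1/2}(\hat\theta_g-\hat\theta_0)/\sigma,\qquad Z_g^\circ=\sqrt{n_g}\,\Sigma^{1/2}(\theta_g-\theta_0)/\sigma .$$
The naive Wald statistic for joint homogeneity is $W=\|Z\|^2$. We measure the rotational error by
$$Q=\frac{\|Z'Z^\circ-Z^{\circ\prime}Z\|^2}{2W}.$$

For $G=2$, write $z=\sqrt{n_1n_2/N}\,\Sigma^{1/2}(\hat\theta_1-\hat\theta_2)/\sigma$, let $z^\circ$ be its pseudo-true counterpart, and put $u=z/\|z\|$. Then $W=\|z\|^2$ and
$$Q=\|(I-uu')z^\circ\|^2=\|(I-uu')(z-z^\circ)\|^2 .$$
This is the naive Wald statistic for the $K-1$ components of the gap orthogonal to its estimate.

**Theorem 2.** For every $N$, all $B_1,\dots,B_N$ and every $\tau>0$,
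$$\mathrm E\exp\Big\{\frac{\tau Q}{2(1+\tau)}\Big\}\le\Big(1+\frac{\tau(K-1)}d\Big)^{d/2}.$$
Consequently $\mathrm EQ\le K-1$ and $\Pr(Q>x_\alpha)\le\alpha$, where
$$x_\alpha=\inf_{\tau>0}\Big(1+\frac1\tau\Big)\Big\{d\log\Big(1+\frac{\tau(K-1)}d\Big)+2\log\frac1\alpha\Big\}.$$
For $G=2$ the bound is the moment generating function of $\chi^2_{K-1}$, and it cannot be improved.

For $K=6$ and $\alpha=0.05$, $x_\alpha$ is about 17.2 with two groups and 19.7 with four. The $\chi^2_5$ critical value is 11.07. With two groups, a 25% increase in radius thus covers every sample size and every degree of separation.

Rigid contrasts depend on the data, but they also yield tests of fixed restrictions. Consider
$$H_A:\ A\theta_1=\dots=A\theta_G,$$
where $A$ has full row rank. This includes homogeneity of any subset of coefficients. Let $\Pi$ be the orthogonal projection onto the row space of $A\Sigma^{-1/2}$. The naive Wald statistic is $W_A=\|Z\Pi\|^2$, and its noncentrality is $\Lambda_A=\|Z^\circ\Pi\|^2$.

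Suppose that $G\le K+1$, and let $s$ be the $(G-1)$th largest singular value of $Z$. Let $P_\gamma$ be the projection of $\mathbb R^N$ onto the vectors that have mean zero and are constant within groups. For an $N\times K$ standard normal matrix $\Xi$, let $b_N$ be the $1-\alpha_2$ quantile of $\max_\gamma\|P_\gamma\Xi\|_{\rm op}$. It involves no unknown parameter. Define the *deflation factor*
$$\kappa=(s-b_N)_+^2/W\in[0,1].$$
For two groups, $b_N$ is the critical value of $\sqrt W$ under complete homogeneity, and $\kappa=(1-b_N/\sqrt W)_+^2$.

**Theorem 3.** Reject $H_A$ when $\kappa W_A>x_{\alpha_1}$. With probability at least $1-\alpha_1-\alpha_2$, the following hold simultaneously for all $A$:

(a) if $H_A$ is true, it is not rejected;

(b) if $\kappa^2\Lambda_A>12\,x_{\alpha_1}$, it is rejected.

The matrix $A$ may thus be chosen after seeing the estimates. The theorem also holds with $b_N$ replaced by any larger number. The next result shows that with two groups, any nonvanishing heterogeneity keeps $\kappa$ away from zero.

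**Proposition 2.** Let $G=2$, fix $K$ and $\alpha_2$, and let $N\to\infty$. Suppose that for some unit vectors $\ell_N$, the numbers $\beta_i=\ell_N'\Sigma^{1/2}(B_i-\theta_0)/\sigma$ satisfy
$$\liminf_N\frac1N\sum_i\min(\beta_i^2,|\beta_i|)>0 .$$
Then $\Pr(\kappa\ge\kappa_0)\to1$ for some $\kappa_0>0$.

In this case a bounded noncentrality suffices for rejection, as it would with predetermined groups. The condition allows fixed $T$ and an arbitrarily small fixed separation.

### 4.3. Asymptotic analysis

The iterative algorithms need not find the global minimum. At termination, however, they assign each unit to its nearest center. In the next theorem, $\mathcal E$ and $\mathcal V$ are computed with the partition $(g_i(c))_{i\le N}$.

**Theorem 4.** Consider PCR or TSK. Suppose that the eigenvalues of all $\Psi_i$ lie in a fixed interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$.

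(a) There is a constant $C=C(G,K)$ such that, for all $N$, $\sigma$ and $B_1,\dots,B_N$,
$$\mathrm E\sup_c\ \sup\big\{|\mathcal E(v)|:\ v\in\mathcal R(c),\ \max_g\|v_g\|\le1\big\}\le C\sqrt{\bar\lambda N}.$$

(b) Let $(B_i,\Sigma_i)$ be i.i.d., with Assumption 1 holding conditionally on them and $\sigma$ fixed. Let $\check c$ be any random configuration converging in probability to a nonrandom, nondegenerate $c^*$. Take $q$ contrasts in $\mathcal R(\check c)$ that converge in probability to nonrandom, linearly independent limits. Then their naive Wald statistic, centered at the pseudo-true values, converges in distribution to
$$\sum_{j=1}^q\lambda_j\eta_j^2,\qquad 0\le\lambda_j\le1,$$
with independent standard normal $\eta_j$. If $G=2$, the limit is $\chi^2_q$.

Part (a) covers every initialization, any number of restarts, and any rule for choosing among them. It makes all rigid $t$-statistics bounded in probability when the group shares are bounded away from zero. Part (b) needs neither a rate of convergence for $\check c$ nor a Hessian condition.

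For the converse, a *rule* is a continuous map $v(c,\pi)$ from nondegenerate configurations and positive group shares to contrasts, equivariant under relabeling. It is evaluated at the estimated centers and shares.

**Theorem 5.** Suppose that $v(c,\pi)\notin\mathcal R(c)$ for some $(c,\pi)$. Then there is a sequence of designs with $\Sigma_i=I_K$, bounded $B_i$ and $\sigma=\sigma_N$ along which, at the global minimizer of (2), the group shares converge to $\pi$ and $|t(v)|\to\infty$ in probability.

Theorems 4(a) and 5 together show that the safe rules are exactly the rigid ones.

## 5. Confidence Sets

### 5.1. General designs

In Theorem 1, let the vector $\omega$ collect $\sqrt N a$ and the entries of $\Omega$ above the diagonal. Write $\mathcal E(v)=\omega'\xi$ and $\mathcal V(v)=\omega'\Upsilon\omega$. The matrix $\Upsilon$ is observed, and $\xi$ is a known affine function of the pseudo-true parameters.

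**Corollary 1.** For fixed $\tau>0$, with probability at least $1-\alpha$,
$$\xi'(\Upsilon+\tau^{-1}I)^{-1}\xi\le\log\det(I+\tau\Upsilon)+2\log(1/\alpha).$$

This defines a confidence cylinder. If the eigenvalues of the $\Sigma_i$ are bounded above and away from zero, the right side is bounded uniformly in $N$ and in the data.

### 5.2. Two groups

Return to Section 4.2 with $G=2$. The one remaining direction has Gaussian bounds too, at the two ends of a segment.

**Proposition 3.** For every $t>0$, both $\Pr(u'z^\circ\ge\sqrt W+t)$ and $\Pr(u'z^\circ\le-t)$ are at most $\Pr(\eta\ge t)$.

By Theorem 2, with probability at least $1-\alpha-2\Pr(\eta\ge t)$, the vector $z^\circ$ lies within $\sqrt{x_\alpha+t^2}$ of the segment from $0$ to $z$. Simultaneous intervals for all combinations $\ell'(\theta_1-\theta_2)$ follow. Take the interval between zero and the estimate, and extend each end by $\sqrt{x_\alpha+t^2}$ naive standard errors.

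**Remark 1 (true coefficients).** Suppose that the $B_i$ take exactly two values, with difference $\delta^0$. Under any partition, $\theta_1-\theta_2$ is then a scalar multiple of $\delta^0$. On the event used to prove Theorem 3, $Q\le x_{\alpha_1}$ and $\|z^\circ\|\ge\sqrt W-b_N$. With probability at least $1-\alpha_1-\alpha_2$, therefore,
$$(\sqrt W-b_N)_+^2\,\sin^2\angle(z,\Sigma^{1/2}\delta^0)\le x_{\alpha_1}.$$
This is a finite-sample confidence cone for the direction of the *true* gap. Under the condition of Proposition 2, its angle is $O_p(N^{-1/2})$.

## 6. Extensions

**Estimated number of groups.** Suppose that the partition minimizes (2) plus a nonrandom penalty $p(\gamma)$ over a finite family of partitions, not all trivial and possibly with different numbers of groups. Then Theorem 1 and Corollary 1 hold with $\Delta$ replaced by $\Delta+k_\gamma$, where $k_\gamma=\max p-p(\gamma)$. Appendix A proves this version. Choosing $G$ by AIC or BIC with known $\sigma$ thus needs no further correction.

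**Unknown variance.** With i.i.d. Gaussian errors and $T>K$, the unit-level residuals give an upper confidence bound $\bar\sigma$ for $\sigma$ at level $1-\alpha_3$. Replacing $\sigma$ by $\bar\sigma\ge\sigma$ decreases both $Q$ and $\|Z-Z^\circ\|_{\rm op}$. Theorem 3 then holds for the rescaled quantities, with probability at least $1-\alpha_1-\alpha_2-\alpha_3$.

**Fixed effects.** With nonrandom regressors, Assumption 1 survives the unit within transformation if the transformed $\Sigma_i$ are nonsingular. The model with grouped time effects and no other regressors is the case $K=T$, $\Sigma=I_T$. Grouped time effects combined with slopes make $\Sigma_i$ singular and are not covered.

## 7. Conclusion

Selection bias in grouped panel estimators is confined to the directions that change the distances between centers. In the remaining directions, conventional standard errors stay reliable without group separation. This is enough to test which coefficients are heterogeneous.

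The results have three limits. They are not conditional on the partition. The finite-sample constants require the global minimizer, while local optima are covered only by Theorem 4. Finally, they rely on Gaussian unit-level estimates, so they do not apply exactly to dynamic panels. We do not know whether $x_\alpha$ can be replaced by the $\chi^2_{K-1}$ quantile in finite samples.

## Appendices

## A. Technical appendix for the finite-sample results

Put $s_i=\Phi_i\hat B_i$. In both rows of the table in Section 3,
$$\mathrm V(s_i)=\sigma^2\Psi_i^{-1},\qquad e_i=\Psi_i(s_i-\mathrm Es_i)/\sigma .$$
Moreover, $g_i(c)$ maximizes $c_g's_i-\frac12c_g'\Phi_ic_g$ over $g$.

### A.1. Lemmas

**Lemma A.1.** Let $F:\mathbb R^n\to\mathbb R$ be convex, $J$ an antisymmetric matrix, $b\in\mathbb R^n$, and $f$ a continuous probability density. Then
$$\int f\big(x+b+J\nabla F(x)\big)\,dx\le1 .$$

*Proof.* If $H$ is positive semidefinite, then $H^{1/2}JH^{1/2}$ is antisymmetric, so its nonzero eigenvalues are imaginary and come in conjugate pairs. Hence
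$$\det(I+JH)=\det(I+H^{1/2}JH^{1/2})\ge1.\tag{3}$$
First let $F$ be smooth, and put $\psi(x)=x+b+J\nabla F(x)$. We have $\psi(x)-\psi(y)=(I+J\bar H)(x-y)$, where $\bar H$ is the average Hessian on the segment from $y$ to $x$. By (3), $\psi$ is injective and its Jacobian determinant is at least one. Therefore
$$\int f\circ\psi\le\int(f\circ\psi)\det D\psi=\int_{\psi(\mathbb R^n)}f\le1 .$$
For general $F$, convolve with smooth, compactly supported approximate identities. The resulting functions are smooth and convex, and their gradients converge to $\nabla F$ almost everywhere. Fatou's lemma finishes the proof. ∎

**Lemma A.2.** Let $S\sim N(\mu,\sigma^2\Psi^{-1})$ and $e=\Psi(S-\mu)/\sigma$. Let $V=b+J\nabla F(S)$, with $F$, $J$ and $b$ as above. Then
$$\mathrm E\exp(V'e-\tfrac12V'\Psi V)\le1 .$$
If $V$ is bounded, then $\mathrm E[V'e]=0$ and $\mathrm E(V'e)^2\le \mathrm E[V'\Psi V]$.

*Proof.* Let $f$ be the density of $S$. The exponential equals $f(S-\sigma V)/f(S)$. Lemma A.1, applied to $-\sigma b$ and $-\sigma J$, gives the first claim.

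If $V$ is bounded, the function $\lambda\mapsto \mathrm E\exp(\lambda V'e-\frac12\lambda^2V'\Psi V)$ is smooth. It is at most one on $\mathbb R$ and equals one at zero. At zero its first derivative thus vanishes and its second derivative is nonpositive. ∎

### A.2. Proof of Proposition 1

Let $f_i$ be the density of $s_i$, so that $e_i=-\sigma\nabla\log f_i(s_i)$. Up to a null set, $\{g_i(c)=g\}$ is a polyhedron $C_g$ in $s_i$-space. A facet shared with $C_h$ has inward normal $c_g-c_h$. The divergence theorem gives
$$\mathrm E[e_i\mathbf 1\{s_i\in C_g\}]=-\sigma\int_{C_g}\nabla f_i=\sum_{h\ne g}\frac{\sigma(c_g-c_h)}{\|c_g-c_h\|}\int_{C_g\cap C_h}f_i\,d\mathcal H^{K-1},$$
where $\mathcal H^{K-1}$ is surface measure. This has the stated form. The last claim follows from (1). ∎

### A.3. Proofs of Theorem 1 and Corollary 1

Let $S=(s_1',\dots,s_N')'$. For a fixed partition $\gamma$, the optimal centers are linear in $S$. The minimized value of (2) is a term free of $\gamma$ minus
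$$\Delta_\gamma(S)=\sum_i(c_{g_i}-c_0)'\Phi_i(c_{g_i}-c_0)=\sum_gs_{(g)}'\Phi_{(g)}^{-1}s_{(g)}-s_{(0)}'\Phi_{(0)}^{-1}s_{(0)} .$$
Here the subscript $(g)$ denotes a sum over group $g$, and $(0)$ a sum over all units. Thus $\Delta_\gamma$ is a positive semidefinite quadratic form, with $\partial\Delta_\gamma/\partial s_i=2(c_{g_i}-c_0)$.

Take $k_\gamma\ge0$ as in Section 6, or $k_\gamma=0$ if there is no penalty. Define
$$F(S)=\max_\gamma\sqrt{\Delta_\gamma(S)+k_\gamma}.$$
Each term is the norm of an affine function, so $F$ is convex. The selected partition attains the maximum.

Almost surely $F$ is positive and differentiable at $S$. At such a point, $F$ minus the selected term is minimized, so their gradients agree:
$$\partial F/\partial s_i=(c_{g_i}-c_0)/\sqrt{\Delta+k_\gamma}.$$
These vectors are bounded, by the first expression for $\Delta_\gamma$. Apply Lemma A.2 with $J=I_N\otimes\Omega$, $b=\mathbf 1_N\otimes a$ and $\Psi=\mathrm{bdiag}(\Psi_i)$. The $i$th block of $V$ is $v_{g_i}$, which proves Theorem 1.

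Next, integrate the exponential bound over $\omega\sim N(0,\tau I)$. By Tonelli's theorem,
$$\mathrm E\Big[\det(I+\tau\Upsilon)^{-1/2}\exp\big\{\tfrac12\xi'(\Upsilon+\tau^{-1}I)^{-1}\xi\big\}\Big]\le1 .$$
Markov's inequality gives Corollary 1. ∎

### A.4. Proof of Theorem 2

Multiplying all $\hat B_i$ and $B_i$ by $\Sigma^{1/2}/\sigma$ reduces the problem to $\Sigma=I$ and $\sigma=1$, with the same partition, $Z$ and $Z^\circ$. We use this normalization in the rest of Appendix A. Then $\Delta=W$.

Take $a=0$ in Theorem 1, and put $M=(Z'Z^\circ-Z^{\circ\prime}Z)/\sqrt W$. Since $\sum_gn_gv_g=0$ and $Z_g'\Omega Z_g=0$,
$$\mathcal E(v)=\frac1{\sqrt W}\sum_g(\Omega Z_g)'(Z_g-Z_g^\circ)=\sum_{k<l}\Omega_{kl}M_{kl},\qquad \mathcal V(v)=\frac{\mathrm{tr}(\Omega'\Omega Z'Z)}W .$$
Also $Q=\sum_{k<l}M_{kl}^2$.

Integrate over $\Omega$ with independent $N(0,\tau)$ entries above the diagonal. This law is invariant under orthogonal conjugation. For fixed data, we may therefore compute the integral in an eigenbasis of $Z'Z/W$.

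Let its eigenvalues be $p_1\ge\dots\ge p_K$. They sum to one, and $p_k=0$ for $k>r$. With $m_{kl}=p_k+p_l\le1$, we have $\mathcal V(v)=\sum_{k<l}m_{kl}\Omega_{kl}^2$. The integral of $\exp\{\mathcal E-\mathcal V/2\}$ is
$$\prod_{k<l}(1+\tau m_{kl})^{-1/2}\exp\Big\{\frac{\tau M_{kl}^2}{2(1+\tau m_{kl})}\Big\}\ \ge\ \exp\Big\{\frac{\tau Q}{2(1+\tau)}\Big\}\prod_{k<l}(1+\tau m_{kl})^{-1/2}.$$

Only the $d$ pairs with $k\le r$ can have $m_{kl}>0$, and $\sum_{k<l}m_{kl}=K-1$. The arithmetic–geometric mean inequality gives
$$\prod_{k<l}(1+\tau m_{kl})\le(1+\tau(K-1)/d)^d .$$
Taking expectations and using Theorem 1 proves the bound. The mean bound follows from $e^y\ge1+y$ as $\tau\to0$, and the tail bound from Markov's inequality.

For $G=2$ we have $d=K-1$. With $t=\tau/(2(1+\tau))$, the bound reads $\mathrm Ee^{tQ}\le(1-2t)^{-(K-1)/2}$. Let the $B_i$ take two values whose distance tends to infinity, with $N$ fixed. The true partition is then selected with probability tending to one, and $Q\to_d\chi^2_{K-1}$. By Fatou's lemma the bound is attained in the limit. ∎

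### A.5. Proof of Theorem 3

Let $\Xi$ have rows $(\hat B_i-B_i)'$. Then $\|Z-Z^\circ\|_{\rm op}=\|P_\gamma\Xi\|_{\rm op}$. Writing $x=x_{\alpha_1}$, the event
$$\{Q\le x,\ \|Z-Z^\circ\|_{\rm op}\le b_N\}$$
has probability at least $1-\alpha_1-\alpha_2$. We work on this event. Both claims are trivial if $\kappa=0$, so assume $s>b_N$.

The columns of $Z$ and $Z^\circ$ lie in the $(G-1)$-dimensional space $\{y:\sum_g\sqrt{n_g}\,y_g=0\}$. For $y$ in this space,
$$\|Z'y\|\ge s\|y\|\ge\sqrt{\kappa W}\|y\|,\qquad \|Z^{\circ\prime}y\|\ge(s-b_N)\|y\|=\sqrt{\kappa W}\|y\|.\tag{4}$$
Put $L=Z^{\circ\prime}Z-Z'Z^\circ$. It is antisymmetric and $\|L\|^2=2QW$.

(a) Under $H_A$ we have $Z^\circ\Pi=0$. Hence $L\Pi=Z^{\circ\prime}Z\Pi$ and $\Pi L\Pi=0$. The blocks $(I-\Pi)L\Pi$ and $\Pi L(I-\Pi)$ have equal norms, so $\|L\Pi\|^2\le\|L\|^2/2$. By (4),
$$\kappa W\,W_A\le\|Z^{\circ\prime}Z\Pi\|^2\le QW\le xW .$$

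(b) Suppose that $\kappa W_A\le x$. Note that $\|Z^\circ\|_{\rm op}\le\sqrt W+b_N\le2\sqrt W$. By (4),
$$\sqrt{\kappa W\Lambda_A}\le\|Z'Z^\circ\Pi\|\le\|Z^{\circ\prime}Z\Pi\|+\|L\|\le2\sqrt{Wx/\kappa}+\sqrt{2xW}.$$
Since $\kappa\le1$, this gives $\kappa^2\Lambda_A\le(2+\sqrt2)^2x<12x$. ∎

### A.6. Proof of Proposition 2

For pure noise, $N^{-1}\max_\gamma\|P_\gamma\Xi\|_{\rm op}^2$ is the maximum, over unit vectors $\ell$, of the sample variance of $\Xi\ell$ minus its optimal mean squared two-means cost.

The square roots of these two quantities are 1-Lipschitz in the quadratic Wasserstein distance, and projection on $\ell$ contracts that distance. The empirical law of the rows of $\Xi$ converges to $N(0,I_K)$ in that distance. The optimal two-point cost of $N(0,1)$ is $1-2/\pi$ (Cox, 1957). Hence $b_N/\sqrt N\to\sqrt{2/\pi}$.

Now split the observed units by the sign of $y_i=\ell_N'(\hat B_i-\hat\theta_0)$. The optimal partition does at least as well. Since $\sum_iy_i=0$ and $n_1n_2\le N^2/4$ for this split,
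$$W\ge\frac N{n_1n_2}\Big(\frac12\sum_i|y_i|\Big)^2\ge\frac1N\Big(\sum_i|y_i|\Big)^2 .$$

Let $h(\beta)=\mathrm E|\beta+\eta|$. As $\mathrm V(|\beta+\eta|)\le1$, we have $N^{-1}\sum_i|y_i|=N^{-1}\sum_ih(\beta_i)+o_p(1)$. The function $h$ is even and has a strictly positive second derivative. Thus $h(\beta)\ge\sqrt{2/\pi}+C_0\min(\beta^2,|\beta|)$ for some $C_0>0$.

It follows that, for some $\epsilon>0$, $\sqrt{W/N}\ge\sqrt{2/\pi}+\epsilon$ with probability tending to one. This proves the claim. ∎

### A.7. Proof of Proposition 3

Write the $N\times K$ matrix of estimates as $\mu+\Xi$. Let $\nu_\gamma$ be the unit vector spanning the range of $P_\gamma$, positive on group 1. Let $\mathcal S=\{\nu_\gamma\ell':\|\ell\|=1,\ \gamma\text{ a two-group partition}\}$. This is a compact symmetric set of matrices of norm one.

For the selected partition, $\hat h=\nu_\gamma u'$ maximizes $\langle h,\mu+\Xi\rangle$ over $\mathcal S$. The maximum is $\sqrt W$, and $\langle\hat h,\mu\rangle=u'z^\circ$.

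Let the nonrandom $h_0$ maximize $\langle h,\mu\rangle$. Then
$$\sqrt W\ge\langle h_0,\mu\rangle+\langle h_0,\Xi\rangle\ge u'z^\circ+\langle h_0,\Xi\rangle .$$
As $\langle h_0,\Xi\rangle$ is standard normal, the first bound follows.

For the second, let $\mathcal S_-=\{h\in\mathcal S:\langle h,\mu\rangle\le-t\}$, which we may assume is nonempty. Put $m(\Xi)=\max_{h\in\mathcal S_-}\langle h,\Xi\rangle$. If $\hat h\in\mathcal S_-$, comparison with $-\mathcal S_-\subset\mathcal S$ gives
$$m(\Xi)-t\ge\sqrt W\ge m(-\Xi)+t .$$
The function $\{m(\Xi)-m(-\Xi)\}/2$ is odd and 1-Lipschitz, so it has median zero. By the Gaussian isoperimetric inequality, it is at least $t$ with probability at most $\Pr(\eta\ge t)$. ∎

## B. Technical appendix for the asymptotic analysis

### B.1. Proof of Theorem 4

We use two standard facts about a VC class $\mathcal A$ of sets and a square-integrable function $h$ (van der Vaart and Wellner, 1996, Chapter 2). First, for independent observations $O_i$, symmetrization and chaining give
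$$\mathrm E\sup_{D\in\mathcal A}\Big|\sum_i\big\{(h\mathbf 1_D)(O_i)-\mathrm E(h\mathbf 1_D)(O_i)\big\}\Big|\le C\Big(\sum_i\mathrm Eh(O_i)^2\Big)^{1/2},$$
where $C$ depends only on the VC index. Second, in the i.i.d. case, the class $\{h\mathbf 1_D\}$ is Donsker.

Take $O_i=(s_i,\Phi_i,e_i)$. The event $\{g_i(c)=g\}$ is an intersection of $G-1$ half-spaces in $(s_i,\Phi_i)$. These events form a VC class whose index depends only on $G$ and $K$. Define
$$\mathbb G_g(c)=N^{-1/2}\sum_i\Big(e_i\mathbf 1\{g_i(c)=g\}-\mathrm E\big[e_i\mathbf 1\{g_i(c)=g\}\big]\Big).$$
By Proposition 1, for every $c$ and every $v\in\mathcal R(c)$,
$$N^{-1/2}\mathcal E(v)=\sum_gv_g'\mathbb G_g(c).\tag{5}$$
Applying the first fact to each coordinate of $e_i$ proves (a).

For (b), ties at $c^*$ have probability zero, so $c\mapsto e_i\mathbf 1\{g_i(c)=g\}$ is $L^2$-continuous at $c^*$. The Donsker property gives $\mathbb G_g(\check c)=\mathbb G_g(c^*)+o_p(1)$. By continuity of $\mathcal R$, the limiting contrasts lie in $\mathcal R(c^*)$.

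By (5), the $q$ errors divided by $\sqrt N$ are jointly asymptotically normal with mean zero. For $v$ in the span of the limiting contrasts, the asymptotic variance is $\mathrm E(v_{g_i(c^*)}'e_i)^2$. By the uniform law of large numbers, the naive variance divided by $N$ converges to $\mathrm E[v_{g_i(c^*)}'\Psi_iv_{g_i(c^*)}]$. This form is positive definite, because every cell has positive probability.

Condition on $(B_i,\Sigma_i)$ and apply Lemma A.2 to the convex function
$$F(s_i)=\max_g\{c_g^{*\prime}s_i-\tfrac12c_g^{*\prime}\Phi_ic_g^*\},$$
whose gradient is $c^*_{g_i(c^*)}$. It shows that the first quadratic form is at most the second. Diagonalizing them simultaneously gives the stated limit, with $0\le\lambda_j\le1$.

Finally, let $G=2$, $w=v_1-v_2$ and $\delta=c_1^*-c_2^*$, still conditioning on $(B_i,\Sigma_i)$. The assignment depends only on $\delta's_i$, and $\mathrm{Cov}(w'e_i,\delta's_i)=\sigma w'\delta=0$. By joint normality,
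$$\mathrm E[(w'e_i)^2\mid\delta's_i]=w'\Psi_iw,\qquad \mathrm E[(w'e_i)(v_2'e_i)\mid\delta's_i]=w'\Psi_iv_2 .$$
Expanding the square of $v_{g_i}'e_i=v_2'e_i+\mathbf 1\{g_i=1\}w'e_i$ shows that the two forms are equal. Hence all $\lambda_j=1$. ∎

### B.2. Proof of Theorem 5

*Step 1: an adjacent pair that violates (1).* By continuity of $v$ and $\mathcal R$, we may perturb $c$ into general position while keeping $v=v(c,\pi)\notin\mathcal R(c)$. General position means that any $K+1$ or fewer centers are affinely independent and no $K+2$ lie on a sphere.

Call $g$ and $h$ *adjacent* if some point is equidistant from $c_g$ and $c_h$ and strictly farther from all other centers. Suppose, for a contradiction, that (1) holds for every adjacent pair.

Consider an affinely independent set of centers on which (1) holds for all pairs, and label one of them $c_1$. Put $y_j=c_j-c_1$ and $w_j=v_j-v_1$. Polarization gives $w_j'y_k+w_k'y_j=0$.

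Let $P$ project onto the span of the $y_j$. Let $L$ map $y_j$ to $w_j$ and vanish on the orthogonal complement. Then $PL$ is antisymmetric, and hence so is $\Omega=L-L'(I-P)$. Since $\Omega y_j=w_j$, the contrast is rigid on this set.

Among affinely independent centers, the differences of squared distances from a point can be prescribed freely. If $G\le K+1$, all pairs are therefore adjacent and $v$ is rigid, a contradiction.

If $G>K+1$, use the Delaunay triangulation of the convex hull. The vertices of each simplex are pairwise adjacent, as is seen by perturbing its circumcenter. So $v$ is rigid on each simplex.

Two rigid motions that agree on the $K$ vertices of a common facet are equal, because an antisymmetric matrix of rank at most one is zero. The simplices are connected through their facets. Thus $v$ is rigid, again a contradiction.

*Step 2: the design.* Choose adjacent $g,h$ with $(v_g-v_h)'\ell\ne0$, where $\ell=(c_g-c_h)/\|c_g-c_h\|$. Let $y$ be a point witnessing their adjacency.

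Give $m=\lfloor N^{3/4}\rfloor$ *boundary units* the coefficient $y$. For each $j$, give $\pi_j(N-m)+O(1)$ of the other units the coefficient $c_j$. Set $\sigma=N^{-1/8}$, so that $\hat B_i=B_i+\sigma e_i$ and $\max_i\|\sigma e_i\|=o_p(1)$.

The criterion at $c$ is $o_p(N)$, and hence so is its minimum. Each $c_j$ therefore has an estimated center $\hat c_j$ within $o_p(1)$. A minimizer assigns each unit to a nearest center. With probability tending to one, all units with $B_i=c_j$ are thus in group $j$. It follows that $n_j/N\to_p\pi_j$ and
$$\hat c_j-c_j=O_p(m/N+\sigma N^{-1/2})=o_p(\sigma).$$

*Step 3: divergence.* With probability tending to one, every boundary unit joins $g$ or $h$. Uniformly over these units,
$$\|\hat B_i-\hat c_h\|^2-\|\hat B_i-\hat c_g\|^2=2\sigma\{e_i'(c_g-c_h)+o_p(1)\}.$$
Fix $\epsilon>0$. With probability tending to one, a boundary unit joins $g$ whenever $\ell'e_i>\epsilon$, and joins $h$ whenever $\ell'e_i<-\epsilon$.

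Apply the law of large numbers and then let $\epsilon\to0$. The sums of $e_i/m$ over the boundary units in $g$ and in $h$ converge in probability to $\ell\,\mathrm E\eta_+$ and $-\ell\,\mathrm E\eta_+$. The other units contribute $O_p(\sqrt N)$ to $\mathcal E$. By continuity of the rule,
$$\mathcal E=m\{(v_g-v_h)'\ell\;\mathrm E\eta_++o_p(1)\}+O_p(\sqrt N),\qquad \mathcal V=N\Big\{\sum_j\pi_j\|v_j\|^2+o_p(1)\Big\}.$$
Thus $N^{-1/4}|t(v)|$ converges in probability to a positive constant. ∎

## References

Akgün, O. and R. Okui (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. *Annals of Statistics* 41.

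Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.

Chen, Y. T. and L. L. Gao (2025). Testing for a difference in means of a single feature after clustering. *Biostatistics* 26.

Chen, Y. T. and L. L. Gao (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

Chen, Y. T. and D. M. Witten (2023). Selective inference for k-means clustering. *Journal of Machine Learning Research* 24.

Cox, D. R. (1957). Note on grouping. *Journal of the American Statistical Association* 52.

de la Peña, V. H., M. J. Klass and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.

Dzemski, A. and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters* 203.

Gao, L. L., J. Bien and D. Witten (2024). Selective inference for hierarchical clustering. *Journal of the American Statistical Association* 119.

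Hofmeyr, D. P. (2020). Degrees of freedom and model selection for k-means clustering. *Computational Statistics & Data Analysis* 149.

Kivaranovic, D. and H. Leeb (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* 116.

Leiner, J., B. Duan, L. Wasserman and A. Ramdas (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association* 120.

Lin, C.-C. and S. Ng (2012). Estimation of panel data models with parameter heterogeneity when group membership is unknown. *Journal of Econometric Methods* 1.

Neufeld, A., R. Perry and D. Witten (2026). Inference conditional on selection: a review. arXiv:2604.09779.

Patton, A. J. and B. M. Weller (2023). Testing for unobserved heterogeneity via k-means clustering. *Journal of Business & Economic Statistics* 41.

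Pollard, D. (1982). A central limit theorem for k-means clustering. *Annals of Probability* 10.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis* 15.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica* 25.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

Wan, C., J. Sun and X. Xu (2025, revised 2026). Conditional selective inference for the selected groups in panel data. arXiv:2511.04466.
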